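\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sc}{\mathcal{S}^1}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Ve}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hsig}{\widehat{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact law of the intrinsic mean and variance on the circle\\ and intersection numbers on moduli spaces of curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{center}
\begin{minipage}{12cm}
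\centerline{\bf Abstract}
We determine the joint law of the intrinsic (Fréchet) sample mean and variance on the circle, for every sample size and every square integrable density. Their mixed moments are multilinear forms in the trigonometric moments of the density. The coefficients of these forms turn out to be intersection numbers on moduli spaces of curves: those of the double ramification cycle for the mean alone, and those of Pixton's classes for the pair. Read in the other direction, the identity evaluates all $\psi$-integrals of Pixton's classes, in every genus and degree, as moments of one polytope. As an application, we obtain the exact law of the maximum likelihood estimates of the geodesic Normal distribution.
\end{minipage}
\end{center}

\bigskip
Directions, phases and times of day are observations on the circle $\Sc=\R/2\pi\Z$, and a sample $\theta_1,\ldots,\theta_n$ of such observations can be summarized in two ways. The extrinsic summary consists of the argument and the modulus of $n^{-1}\sum_j e^{i\theta_j}$. It comes from a sum of independent variables, so its law is accessible by Fourier analysis. The resulting Bessel integrals are the basis of exact inference for the von~Mises distribution \cite{MJ00}. The intrinsic summary uses the arc length $d_G$. Given positive weights $x_1,\ldots,x_n$ with sum $X$, it consists of
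\begin{equation}\label{eq-def}
\hmu=\mathop{\rm argmin}_{m\in\Sc}\ \sum_{j=1}^n x_j\,d_G(m,\theta_j)^2
\qquad\mbox{and}\qquad
\hsig^2=\frac1X\sum_{j=1}^n x_j\,d_G(\hmu,\theta_j)^2 .
\end{equation}
These statistics solve a global, non-convex minimization problem, and they are not functions of a fixed sum.

The model attached to (\ref{eq-def}) is the geodesic Normal distribution $gN(\mu,\gamma)$ of Pennec \cite{Pen06}, with density proportional to $e^{-\gamma d_G(\mu,\theta)^2/2}$. Coeurjolly and Le~Bihan \cite{CL12} compared it with the von~Mises distribution. They computed its trigonometric moments, expressed the maximum likelihood estimates through $(\hmu,\hsig^2)$ and obtained a central limit theorem. Finite samples were studied by simulation. The asymptotic theory has since been extended to general circular distributions \cite{MQC12,HH15} and to compact manifolds \cite{HLW24}, and it has become clear that finite samples can behave very differently from Euclidean ones \cite{HEH20}. To our knowledge, the exact law of $(\hmu,\hsig^2)$ has not been found, even for the $gN$ distribution.

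The main result of this paper expresses that law through the trigonometric moments $\varphi_a=E[e^{ia\theta}]$ of the population. For an i.i.d.\ sample with equal weights and for integers $p\neq0$ and $q\geq0$, it reads
\begin{equation}\label{eq-intro}
E\Big[e^{ip\hmu}\Big(\frac{\pi^2}3-\hsig^2\Big)^q\Big]
=(-1)^{p-1}q!\,(8\pi^2)^q\!\!\sum_{a_1+\cdots+a_n=p}\!\!\varphi_{a_1}\cdots\varphi_{a_n}
\sum_{d\geq0}(-4\pi^2)^d\!\int_{\Mb_{q+d,n+1}}\frac{P^d_{q+d}(a,-p)}{\prod_{j=1}^n(1-\psi_j/n)} .
\end{equation}
Here $\Mb_{g,n+1}$ is the moduli space of stable curves of genus $g$, with one marked point for each observation and one for the mean. The $\psi_j$ are the cotangent classes and $P^d_g$ is Pixton's class of degree $d$ \cite{JPPZ17}. A similar formula holds for $p=0$. We also show that the law can be computed, without any algebraic geometry, from a triangular system of $n-1$ quadratic differential equations.

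Formula (\ref{eq-intro}) rests on a closed evaluation of the integrals on its right-hand side (Theorem~\ref{thm-pixton}). Explicit formulas were known at the two ends of the range $0\leq d\leq g$. For $d=0$ the integrals form the Witten--Kontsevich $n$-point function, see \cite{Oko02,LX11,Bur17} and, for a positive Brownian representation, \cite{Xu26}. For $d=g$ the class is the double ramification cycle, and the integrals were computed by Buryak, Shadrin, Spitz and Zvonkine \cite{BSSZ15}. For general $d$, Buryak and Rossi \cite{BR23} conjectured that the integrals obey the noncommutative KdV hierarchy, and worked out special cases. They reduced the conjecture to the so-called DR/DZ equivalence, which has since been established \cite{BLS24,BSS25}. This characterizes the integrals by differential equations. We are not aware of an earlier closed formula for $0<d<g$ and general $n$. Our proof does not use \cite{BSSZ15,BR23,BLS24,BSS25}. It starts from the definition of Pixton's classes and from the Witten--Kontsevich theorem.

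Section~\ref{sec-res} describes the polytope in which the residuals of a sample lie. Section~\ref{sec-int} recalls the required intersection theory. In Section~\ref{sec-prop} we find a recursion for Pixton's classes and solve it by integration by parts on the polytope. Section~\ref{sec-law} gives the exact law of $(\hmu,\hsig^2)$, and Section~\ref{sec-mle} applies it to the $gN$ distribution.

\section{Sample residuals through the tangent space}\label{sec-res}

Throughout the paper, $\sum_{(I,J)}$ runs over the ordered partitions of $\{1,\ldots,n\}$ into two nonempty sets. We write $x_I=(x_j)_{j\in I}$ and $X_I=\sum_{j\in I}x_j$. For $a\in\Z^n$ we define $a_I$ and $A_I$ in the same way, and we set $a\cdot r=\sum_ja_jr_j$. We also use
$$\zeta(z)=2\sinh(z/2)\qquad\mbox{and}\qquad S(z)=\zeta(z)/z .$$

Equip $\R^n$ with the scalar product $\langle r,r'\rangle=\sum_jx_jr_jr_j'$ and its norm $|\cdot|$. Let $H(x)$ be the hyperplane orthogonal to $\mathbf 1=(1,\ldots,1)$, and let
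$$
Z(x)=\Big\{r\in H(x):\ \sum_{j\in I}x_jr_j\leq\tfrac12X_IX_J\ \mbox{ for all }(I,J)\Big\}.
$$
This polytope is symmetric about $0$, and $|r_j|<X/2$ on it. For equal weights it is the permutohedron. Let $\nu_x$ be the Euclidean volume on $Z(x)$ multiplied by $(X/\prod_jx_j)^{1/2}$. For $n=1$ this is the unit mass at $0$.

The link between the intrinsic mean and a nearest lattice point is due to \cite{MQC12}, and the Voronoi cells which appear are classical \cite{CS82,CS92}; see also the criterion of \cite{Cha13}. We need the following form of these facts.

\begin{proposition}\label{prop-cell}
The measure $\nu_x$ has mass $X^{n-1}$. Let $\theta_1,\ldots,\theta_n$ be independent with densities $f_1,\ldots,f_n$. Almost surely $\hmu$ is unique and $\theta_j=\hmu+2\pi r_j/X$ for a unique $r\in Z(x)$. Moreover $\hsig^2=4\pi^2|r|^2/X^3$, and the law of $(\hmu,r)$ is
$$
(2\pi/X)^{n-1}\prod_{j=1}^nf_j(m+2\pi r_j/X)\ dm\,d\nu_x(r).
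$$
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $H(x)$, so that $X|\Pi k|^2=\sum_{i<j}x_ix_j(k_i-k_j)^2$. A point $r\in H(x)$ lies in the Voronoi cell of the lattice $X\Pi\Z^n$ if and only if
$$\langle r,k\rangle\leq\tfrac12\sum_{i<j}x_ix_j(k_i-k_j)^2\qquad\mbox{for all }k\in\Z^n .$$
Indicator vectors $k$ give the inequalities defining $Z(x)$. Conversely, let $r\in Z(x)$. We may assume $\min_jk_j=0$, and then $k$ is the sum of the indicators of the sets $\{j:k_j\geq l\}$, $l\geq1$. Adding the corresponding inequalities gives $\langle r,k\rangle\leq\frac12\sum_{i<j}x_ix_j|k_i-k_j|$, which is enough. Hence $Z(x)$ is the Voronoi cell.

If $\theta=2\pi y/X$ with $y\in\R^n$, then
$$\sum_jx_j\,d_G(2\pi c/X,\theta_j)^2=(2\pi/X)^2\min_{k\in\Z^n}|y-c\mathbf 1-Xk|^2 .$$
Minimizing first in $c$ leaves the distance from $\Pi y$ to the lattice. Therefore $(m,r)\mapsto(m+2\pi r_j/X)_j$ maps $\Sc\times Z(x)$ onto $(\Sc)^n$. When $r$ is interior, the image sample has the unique mean $m$ and the variance $4\pi^2|r|^2/X^3$. The map is thus bijective up to null sets, and its Jacobian is constant. Comparing volumes in the variable $y$ gives $X^{3/2}\,{\rm vol}\,Z(x)=X^n(\prod_jx_j)^{1/2}$, that is $\nu_x(Z(x))=X^{n-1}$. The stated law follows.
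\end{proof}

\paragraph{Integration by parts}
Each facet of $Z(x)$ is a product of two polytopes of the same kind. Conway and Sloane \cite{CS82} used this to compute the second moment of the permutohedron. Let $c^{IJ}\in H(x)$ be the vector equal to $X_J/2$ on $I$ and to $-X_I/2$ on $J$. Then
\begin{equation}\label{eq-c}
|c^{IJ}|^2=\tfrac14XX_IX_J=\tfrac1{12}\big(X^3-X_I^3-X_J^3\big).
\end{equation}

\begin{lemma}\label{lem-stokes}
For every $C^1$ vector field $Y$ on $H(x)$,
$$
\int{\rm div}\,Y\,d\nu_x=\sum_{(I,J)}\frac X{X_IX_J}\iint\sum_{j\in I}x_jY_j(c^{IJ}+r'+r'')\,d\nu_{x_I}(r')\,d\nu_{x_J}(r'').
$$
\end{lemma}

\begin{proof}
The points of $H(x)$ where the inequality for $(I,J)$ is an equality are the orthogonal sums $c^{IJ}+r'+r''$ with $r'\in H(x_I)$ and $r''\in H(x_J)$. At such a point, the inequality for $K\cup L$, with $K\subset I$ and $L\subset J$, becomes
$$
\sum_{j\in K}x_jr_j'+\sum_{j\in L}x_jr_j''\leq\tfrac12X_KX_{I\setminus K}+\tfrac12X_LX_{J\setminus L}+X_LX_{I\setminus K}.
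$$
The cases $L=\emptyset$ and $K=I$ say that $r'\in Z(x_I)$ and $r''\in Z(x_J)$, and they imply all the other cases. So the facet is $c^{IJ}+Z(x_I)\times Z(x_J)$. The outer normal component of $Y$ on it is
$$\langle Y,c^{IJ}\rangle/|c^{IJ}|=\Big(\frac X{X_IX_J}\Big)^{1/2}\sum_{j\in I}x_jY_j .$$
The normalizations of the three measures contribute the same square root once more. The divergence theorem concludes.
\end{proof}

\paragraph{The generating function}
For $a\in\Z^n$ put
$$
Q(r)=\frac{X^3}{24}-\frac{|r|^2}2\qquad\mbox{and}\qquad U(a,x)=\int e^{\eps Q(r)+\tau\,a\cdot r}\,d\nu_x(r).
$$
This is an entire function of $(\eps,\tau)$, even in $\tau$. We abbreviate $U=U(a,x)$ and $U_I=U(a_I,x_I)$. By (\ref{eq-c}), the restriction of $Q$ to a facet is the sum of the functions $Q$ of its two factors. Applying Lemma~\ref{lem-stokes} to $Y=e^{\eps Q+\tau a\cdot r}\,r$ therefore gives
\begin{equation}\label{eq-U1}
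(n-1+2\eps\partial_\eps+\tau\partial_\tau)\,U=\frac{\eps X^3}{12}\,U+\frac X2\sum_{(I,J)}e^{\tau(A_IX_J-A_JX_I)/2}\,U_IU_J .
\end{equation}
If $\sum_ja_j=0$, the vector $v=(a_j/x_j)_j$ belongs to $H(x)$, and $a\cdot c^{IJ}=A_IX/2$. We apply the lemma to $Y=e^{\eps Q+\tau a\cdot r}\,v$ and group $(I,J)$ with $(J,I)$. This gives
\begin{equation}\label{eq-U2}
\eps\,\partial_\tau U=\tau\sum_{j=1}^n\frac{a_j^2}{x_j}\,U-\sum_{(I,J):\,A_I>0}\frac{XA_I}{X_IX_J}\,\zeta(\tau A_IX)\,U_IU_J .
\end{equation}
Finally, for $b\in\Z^\ell$ and additional weights $x'\in(0,\infty)^\ell$,
\begin{equation}\label{eq-U3}
\lim_{x'\to0}U\big((a,b),(x,x')\big)=U(a,x)\prod_{l=1}^\ell X\,S(\tau b_lX),
\end{equation}
coefficient by coefficient in $\eps$ and $\tau$. Indeed, by Proposition~\ref{prop-cell}, $U/X^{n-1}$ is an expectation over a uniform sample. As $x'\to0$, the mean of the $n+\ell$ angles converges almost surely to the unique mean of the first $n$. The last $\ell$ residuals then converge to independent uniform variables on $[-X/2,X/2]$, independent of the first $n$ angles. Bounded convergence gives (\ref{eq-U3}).

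\section{Classical intersection numbers on moduli spaces of curves}\label{sec-int}

For $2g-2+n>0$, let $\Mb_{g,n}$ be the moduli space of stable curves of genus $g$ with $n$ marked points. Let $\psi_j$ be the first Chern class of the cotangent line at the $j$th point. Everything we use about these objects is stated in this section.

\subsubsection*{The Witten--Kontsevich theorem}

For $n\geq1$ let $F_g(x)=\int_{\Mb_{g,n}}\prod_j(1-x_j\psi_j)^{-1}$, with the usual convention $F_0(x)=X^{n-3}$ for $n\leq2$. By the string equation, adding a marked point which carries no $\psi$ class multiplies $F_g(x)$ by $X$. By the dilaton equation, adding a point which carries one factor $\psi$ multiplies a $\psi$-integral over $\Mb_{g,n}$ by $2g-2+n$. The Witten--Kontsevich theorem \cite{Wit91,Kon92} states that
$$
u=\partial_{t_0}^2\sum_{g,n}\frac{\eps^g}{n!}\sum_{d_1,\ldots,d_n}t_{d_1}\cdots t_{d_n}\int_{\Mb_{g,n}}\psi_1^{d_1}\cdots\psi_n^{d_n}
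\qquad\mbox{satisfies}\qquad
\partial_{t_1}u=u\,\partial_{t_0}u+\frac\eps{12}\,\partial_{t_0}^3u .
$$
Put $W_g(x)=X^2F_g(x)$. Differentiate this equation in $t_{d_1},\ldots,t_{d_n}$ at $t=0$, where $u=0$ and $\partial_{t_0}u=1$, and sum against $\prod_jx_j^{d_j}$. The result is
$$(2g+n)W_g(x)=W_g(x)+\sum_{(I,J)}\sum_{h=0}^gX_JW_h(x_I)W_{g-h}(x_J)+\frac{X^3}{12}W_{g-1}(x),$$
with $W_{-1}=0$. Symmetrizing in $I$ and $J$, we get the recursion of Liu and Xu \cite{LX11}:
\begin{equation}\label{eq-LX}
(2g+n-1)\,W_g(x)=\frac{X^3}{12}\,W_{g-1}(x)+\frac X2\sum_{(I,J)}\sum_{h=0}^gW_h(x_I)\,W_{g-h}(x_J).
\end{equation}
It determines all the $W_g$ from the value $W_0(x_1)=1$.

\subsubsection*{Flows on a graph}

Let $\Gamma$ be a finite connected graph with vertex set $\Ve$, oriented edge set $\Ed$ and first Betti number $\beta$. Loops and multiple edges are allowed. For $w\in\R^\Ed$, let $(\partial w)_v$ be the outflow minus the inflow at $v$. Fix charges $\alpha\in\Z^\Ve$ with sum zero, and set
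$$\mathcal W_N=\big\{w\in\{0,\ldots,N-1\}^\Ed:\ \partial w\equiv\alpha\ \ ({\rm mod}\ N)\big\}.$$
For a spanning tree $T$, let $w^T$ be the unique flow supported on $T$ with $\partial w^T=\alpha$. For $e\notin T$, let $c^T_e$ be the cycle supported on $T\cup\{e\}$ with value $1$ on $e$.

The polynomiality in $N$ in the next lemma is due to Pixton \cite[Appendix]{JPPZ17}. The spanning tree formula is due to Zagier, see \cite{Pix23}. We include a proof.

\begin{lemma}\label{lem-tree}
For every polynomial $\Phi$ on $\R^\Ed$, the quantity $N^{-\beta}\sum_{w\in\mathcal W_N}\Phi(w)$ is a polynomial in $N$ for large $N$. Its constant term $\langle\Phi\rangle_\Gamma$ is a polynomial in $\alpha$. As power series in $t\in\R^\Ed$,
\begin{equation}\label{eq-tree}
\langle e^{t\cdot w}\rangle_\Gamma=\sum_Te^{t\cdot w^T}\prod_{e\notin T}\frac{t_e}{e^{t\cdot c^T_e}-1}.
\end{equation}
\end{lemma}

\begin{proof}
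Let the numbers $\delta_e$, $e\in\Ed$, be distinct terms of the sequence $2^{-1},2^{-2},\ldots$ No nontrivial combination of them with coefficients $0,\pm1$ is an integer. The set $\mathcal W_N$ consists of the integer points of the disjoint polytopes
$$\Delta_\kappa=\{w\in\R^\Ed:\ -\delta_e\leq w_e\leq N-\delta_e\mbox{ for all }e,\ \ \partial w=\alpha+N\kappa\},\qquad\kappa\in\Z^\Ve .$$
At a vertex of $\Delta_\kappa$, the edges where no bound is attained contain no cycle. Hence there are a spanning tree $T$ and $\eta\in\{0,1\}^{\Ed\setminus T}$ such that $w_e=N\eta_e-\delta_e$ off $T$. On $T$ we then have $w\equiv w^T-\sum_{e\notin T}\delta_ec^T_e$ modulo $N$. By the choice of $\delta$, each of these coordinates has exactly one representative within its bounds, and no bound is attained on $T$. So the pairs $(T,\eta)$ correspond bijectively to the vertices of all the $\Delta_\kappa$.

For large $N$, the integer points of the tangent cone at the vertex $(T,\eta)$ are
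$$w^T+N(\eta+\eta^T)+\sum_{e\notin T}j_e\,c^T_e,\qquad j_e\geq0\ \mbox{ if }\eta_e=0,\qquad j_e\leq-1\ \mbox{ if }\eta_e=1,$$
where $\eta^T\in\{0,1\}^T$ depends neither on $\eta$ nor on $N$. Brion's theorem \cite{Bri88}, \cite[Chapter VIII]{Bar02} states that the sum of $e^{t\cdot w}$ over the integer points of a rational polytope is the sum of the meromorphic generating functions of its tangent cones at the vertices. Summing over $\eta$, we obtain
$$
\sum_{w\in\mathcal W_N}e^{t\cdot w}=\sum_Te^{t\cdot w^T+Nt\cdot\eta^T}\prod_{e\notin T}\frac{e^{Nt_e}-1}{e^{t\cdot c^T_e}-1}.
$$
Each homogeneous component in $t$ of the right-hand side is a rational function whose denominator depends only on $\Gamma$. Its numerator is a polynomial in $N$ divisible by $N^\beta$. This proves the first claim and (\ref{eq-tree}). Since $w^T$ is linear in $\alpha$, the same argument applied to (\ref{eq-tree}) gives the polynomiality in $\alpha$.
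\end{proof}

For a single loop, the bracket is the linear form $\B_b$ on polynomials in $b$ defined by $\B_b[e^{zb}]=z/(e^z-1)$. It sends $b^j$ to the $j$th Bernoulli number, which vanishes for odd $j\geq3$.

\subsubsection*{Pixton's classes}

Let $a\in\Z^n$ have sum zero. A stable graph $\Gamma$ of genus $g$ with $n$ legs is the dual graph of a curve in $\Mb_{g,n}$. It comes with a gluing map $\xi_\Gamma$ from the product of the moduli spaces of its vertices to $\Mb_{g,n}$, and $\xi_\Gamma^*\psi_j=\psi_j$. Give each vertex the sum of the $a_j$ over its legs as charge. Let $\Psi_e$ be the sum of the $\psi$ classes at the two ends of the edge $e$. Pixton's classes $P^d_g(a)\in H^{2d}(\Mb_{g,n},\mathbb Q)$ are defined by
\begin{equation}\label{eq-P}
\sum_{d\geq0}s^dP^d_g(a)=\sum_\Gamma\frac1{|{\rm Aut}\,\Gamma|}\,\xi_{\Gamma*}\Big[\prod_{j=1}^ne^{sa_j^2\psi_j/2}\ \Big\langle\prod_{e\in\Ed}\phi_e(w_e)\Big\rangle_\Gamma\Big],
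\qquad\phi_e(w)=\frac{1-e^{sw^2\Psi_e/2}}{\Psi_e}.
\end{equation}
By Lemma~\ref{lem-tree}, replacing $w_e^2$ by $-w_e(N-w_e)$ before taking the constant term changes nothing. Hence the brackets in (\ref{eq-P}) do not depend on the orientation of the edges, and $P^d_g(a)$ is the class denoted by $2^{-d}\mathsf P^d_g(a)$ in \cite{JPPZ17}. We have $P^0_g=1$. The main theorem of \cite{JPPZ17} identifies $P^g_g(a)$ with the double ramification cycle.

We will use $n\geq1$ marked points which carry weights and $\ell\geq0$ points which do not. For $(a,b)\in\Z^n\times\Z^\ell$ with total sum zero, set
$$
F^d_g(a,x\,|\,b)=\int_{\Mb_{g,n+\ell}}\frac{P^d_g(a,b)}{\prod_{j=1}^n(1-x_j\psi_j)}
\qquad\mbox{and}\qquad
\F(a,x\,|\,b)=\sum_{g,d\geq0}\eps^gs^d\,F^d_g(a,x\,|\,b).
$$
In the unstable cases, where $g=0$ and $n+\ell\leq2$, we put $F^0_0=X^{n+\ell-3}$ and $F^d_0=0$ for $d>0$. The argument $b$ is omitted when $\ell=0$.

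\section{Basic properties and evaluation of Pixton's classes}\label{sec-prop}

\subsubsection*{Cutting property}

We first describe what happens to the bracket when the flow through one edge $e$ is summed last. Some notation is needed. A {\em bond} of $\Gamma$ is the set $C$ of all edges joining two connected induced subgraphs $\Gamma_1$ and $\Gamma_2$ whose vertex sets partition $\Ve$. For a bond containing $e$, we number the two sides so that the total charge $\alpha_1$ of $\Gamma_1$ is nonnegative, and so that $e$ leaves $\Gamma_1$ if $\alpha_1=0$. For $h\in C$ let $\sigma_h=1$ if $h$ leaves $\Gamma_1$ and $\sigma_h=-1$ otherwise, and let $\iota_h=(1-\sigma_h)/2$.

When edges are removed and their flows are fixed, the boundary of the fixed flow is subtracted from the charges. The bracket on $\Gamma_1\sqcup\Gamma_2$ is the tensor product of the two brackets.

\begin{lemma}\label{lem-cut}
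For every edge $e$ and every polynomial $\Phi$,
$$
\langle\Phi\rangle_\Gamma=\B_b\Big[\big\langle\Phi|_{w_e=b}\big\rangle_{\Gamma\setminus e}\Big]
+\sum_{C\ni e}\ \sum_b\Big\langle\Big(\prod_{h\in C\setminus e}(-\sigma_h\partial_{w_h})\,\Phi\Big)\Big|_{w_h=\sigma_hb_h,\ h\in C}\Big\rangle_{\Gamma_1\sqcup\Gamma_2}.
$$
The first term is omitted if $\Gamma\setminus e$ is disconnected. In the second, $C$ runs over the bonds containing $e$, and $b\in\Z^C$ satisfies $b_h\geq\iota_h$ and $\sum_hb_h=\alpha_1$.
\end{lemma}

\begin{proof}
It suffices to treat $\Phi=e^{t\cdot w}$, one homogeneous component at a time. The spanning trees of $\Gamma\setminus e$ are the spanning trees $T$ of $\Gamma$ with $e\notin T$. The flow with boundary $\alpha$ which is supported on $T\cup\{e\}$ and has value $b$ on $e$ is $w^T+b\,c^T_e$. So the first term is the part $e\notin T$ of (\ref{eq-tree}), with the numerator $t_e$ replaced by $t\cdot c^T_e$.

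We subtract this from (\ref{eq-tree}). For $f\in T$, the two components of $T\setminus f$ define a bond, and a cycle has zero net flow across a bond. Hence, for $e\notin T$,
$$t_e-t\cdot c^T_e=\sum_f\sigma_e\sigma_f\,t_f,$$
where $f$ runs over the edges of $T$ whose bond contains $e$, and the signs refer to that bond. When $e\in T$ we set $f=e$. The pairs $(T,f)$ obtained in these two ways correspond bijectively to the following data: a bond $C\ni e$, spanning trees $T_1$ and $T_2$ of its two sides, and an edge $f\in C$. The tree is $T_f=T_1\cup T_2\cup\{f\}$. The difference is therefore
\begin{equation}\label{eq-diff}
\sum_{C\ni e}\ \sum_{T_1,T_2}\ \prod_{h\notin C\cup T_1\cup T_2}\frac{t_h}{e^{t\cdot c_h}-1}\ \prod_{h\in C\setminus e}t_h\ \ \sum_{f\in C}\frac{\sigma_e\sigma_f\,e^{t\cdot w^{T_f}}}{\prod_{h\in C\setminus f}\big(e^{t\cdot c^{T_f}_h}-1\big)},
\end{equation}
where $c_h$ is the cycle of $h$ relative to $T_1$ or $T_2$.

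For $b\in\Z^C$ with sum $\alpha_1$, let $w(b)$ be the flow with boundary $\alpha$ which is supported on $T_1\cup T_2\cup C$ and equals $\sigma_hb_h$ on $h\in C$. It is affine in $b$, so we can write $t\cdot w(b)=z_0+\sum_hb_hz_h$. Then $t\cdot w^{T_f}=z_0+\alpha_1z_f$ and $t\cdot c^{T_f}_h=\sigma_h(z_h-z_f)$. Since $(e^{\sigma_hy}-1)^{-1}=-\sigma_he^{\iota_hy}/(1-e^y)$, the last sum in (\ref{eq-diff}) equals
$$
\prod_{h\in C\setminus e}(-\sigma_h)\ e^{z_0+\sum_h\iota_hz_h}\sum_{f\in C}\frac{e^{Mz_f}}{\prod_{h\in C\setminus f}(1-e^{z_h-z_f})},\qquad M=\alpha_1-\sum_h\iota_h .
$$
Our numbering of the sides ensures $M>-|C|$. By Lagrange interpolation, the sum over $f$ is then the complete homogeneous symmetric polynomial of degree $M$ in the $e^{z_h}$, understood as $0$ if $M<0$. The whole expression is thus $\prod_{h\neq e}(-\sigma_h)\sum_be^{t\cdot w(b)}$, with $b$ as in the statement. Summing over $T_1$ and $T_2$ by means of (\ref{eq-tree}) ends the proof.
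\end{proof}

\subsubsection*{Recursion in the degree}

The next identity expresses each coefficient of $\F$ in $s$ through lower ones. Its last term glues two curves along several nodes. Terms of this shape occur in \cite{BSSZ15} for the double ramification cycle, and other identities for Pixton's classes are derived in \cite{Pix23}.

\begin{proposition}\label{prop-rec}
If $\sum_ja_j=0$, then
\begin{eqnarray}
2s\,\partial_s\F(a,x)&=&s\sum_{j=1}^n\frac{a_j^2}{x_j}\,\F(a,x)-\frac{\eps s}2\,\B_b\big[b^2\F(a,x\,|\,b,-b)\big]\nonumber\\
&&-\ \frac1\eps\sum_{(I,J):\,A_I>0}A_I\sum_{\ell\geq1}\frac{(\eps s)^\ell}{\ell!}\sum_{\substack{b_1+\cdots+b_\ell=A_I\\ b_l\geq1}}b_1\cdots b_\ell\ \F(a_I,x_I\,|-b)\,\F(a_J,x_J\,|\,b).\label{eq-rec}
\end{eqnarray}
\end{proposition}

\begin{proof}
We compare the coefficients of $\eps^g$. If $(g,n)=(0,1)$, then $a=0$ and both sides vanish. If $(g,n)=(0,2)$, the identity reduces to $(x_1^{-1}+x_2^{-1})/X=1/(x_1x_2)$. Assume now that $(g,n)$ is stable. We apply $2s\partial_s$ to (\ref{eq-P}) and integrate against $\prod_j(1-x_j\psi_j)^{-1}$.

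Differentiating the legs multiplies the class by $s\sum_ja_j^2\psi_j$. This contributes the coefficient of $\eps^g$ in
\begin{equation}\label{eq-legs}
s\sum_{j=1}^n\frac{a_j^2}{x_j}\Big(\F(a,x)-\F(a,x)\big|_{x_j=0}\Big).
\end{equation}

For the edges, put $R_e(w)=e^{sw^2\Psi_e/2}$. This is the product of the factors which (\ref{eq-P}) assigns to two legs with charges $w$ and $-w$. We have
$$2s\,\partial_s\phi_e(w)=-sw^2R_e(w)\qquad\mbox{and}\qquad-\phi_e'(w)=sw\,R_e(w).$$
For each $\Gamma$ and each edge $e$, we apply Lemma~\ref{lem-cut} to $\Phi=-sw_e^2R_e(w_e)\prod_{h\neq e}\phi_h(w_h)$.

The first term of the lemma is obtained by applying $\B_b$ to $-sb^2$ times the contribution to (\ref{eq-P}) of the graph cut along $e$. That graph has genus $g-1$ and two new legs with charges $b$ and $-b$. The order of the two legs is immaterial, because $\B_b$ is invariant under $b\mapsto-b$ on multiples of $b^2$. A stable graph with a nonseparating edge is the same as a stable graph with two additional unordered legs. Summing with the automorphism factors gives the second term of (\ref{eq-rec}), including its factor $1/2$.

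Next, a bond $C\ni e$ with $\ell$ edges and flows $b$ gives the factor
$$-s^\ell\,b_e\prod_{h\in C}b_hR_h(b_h)$$
times the contributions of the other edges and legs of $\Gamma_1$ and $\Gamma_2$. It vanishes unless all the $b_h$ are positive. In that case $\alpha_1=A_I>0$, where $I$ is the set of legs on $\Gamma_1$, so $I$ and its complement $J$ are nonempty. Summing over $e\in C$ turns $b_e$ into $A_I$. A stable graph with such a bond is the same as a pair of stable graphs, with legs $I$ and $J$ and with $\ell$ additional legs each, up to simultaneous permutation of the additional legs. This explains the factor $1/\ell!$. The genera satisfy $g=g_1+g_2+\ell-1$, which explains the factor $\eps^{\ell-1}$. We obtain the part of the last line of (\ref{eq-rec}) in which both factors are stable.

An unstable factor in that line has genus $0$, $\ell=1$ and a single weighted point $j$, and it equals $1/x_j$. The other factor is then stable. These terms add up to $-s\sum_ja_j^2x_j^{-1}\F(a,x)|_{x_j=0}$, which is the negative part of (\ref{eq-legs}).
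\end{proof}

\subsubsection*{Closed formula}

\begin{theorem}\label{thm-pixton}
Let $n\geq1$, $\ell\geq0$ and $x\in(0,\infty)^n$, and let $(a,b)\in\Z^n\times\Z^\ell$ have total sum zero. With the above conventions for unstable terms,
\begin{equation}\label{eq-main}
\sum_{g,d\geq0}\eps^{g-d}\,\tau^{2d}\int_{\Mb_{g,n+\ell}}\frac{P^d_g(a,b)}{\prod_{j=1}^n(1-x_j\psi_j)}
=\frac{\prod_{l=1}^\ell X\,S(\tau b_lX)}{X^2\,S(\tau X)}\int_{Z(x)}e^{\eps\left(\frac{X^3}{24}-\frac{|r|^2}2\right)+\tau\,a\cdot r}\,d\nu_x(r).
\end{equation}
\end{theorem}

Up to elementary factors, the generating function of all $\psi$-integrals of Pixton's classes is thus a Gaussian measure of a translate of $Z(x)$. For $\tau=0$ the left-hand side is the Witten--Kontsevich $n$-point function. For $\eps=0$ it is the function computed in \cite{BSSZ15}, which is therefore, up to the same factors, the Laplace transform of $Z(x)$.

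No negative power of $\eps$ occurs on the right-hand side, so the integrals vanish for $d>g$. This agrees with the theorem of Clader and Janda \cite{CJ18} that the classes themselves vanish. Let us also note that (\ref{eq-U1}) is (\ref{eq-LX}) with the ordinary product replaced by a Moyal product. Through (\ref{eq-main}), it becomes the coefficient form of the noncommutative KdV equation of \cite{BR23}.

\begin{proof}
Substitute $\tau^2=\eps s$. The left-hand side of (\ref{eq-main}) becomes $\F(a,x\,|\,b)$, and the right-hand side becomes a power series $\G(a,x\,|\,b)$ in $\eps$ and $s$. We first check that $\G$ satisfies (\ref{eq-rec}). Note that $2s\partial_s=\tau\partial_\tau$ at fixed $\eps$, and that $\G(a,x)=\tau U/(X\zeta(\tau X))$.

Since $\tau^2b^2X^2S(\tau bX)^2=2\cosh(\tau bX)-2$, the second term of (\ref{eq-rec}) for $\G$ equals
\begin{equation}\label{eq-loop}
-\Big(\frac{\tau X}2\coth\frac{\tau X}2-1\Big)\,\G(a,x)=\frac U{X^2}\ \tau\partial_\tau\frac1{S(\tau X)} .
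\end{equation}
In the last line of (\ref{eq-rec}), each $b_l$ comes with the factor $\zeta(\tau b_lX_I)\zeta(\tau b_lX_J)/b_l$. The sum of the products of these factors over $\ell$ and $b$, with the weights $1/\ell!$, is the coefficient of $y^{A_I}$ in
\begin{eqnarray*}
\exp\Big(\sum_{b\geq1}\frac{y^b}b\,\zeta(\tau bX_I)\,\zeta(\tau bX_J)\Big)
&=&\frac{(1-ye^{\tau(X_I-X_J)/2})(1-ye^{\tau(X_J-X_I)/2})}{(1-ye^{\tau X/2})(1-ye^{-\tau X/2})}\\
&=&1+\zeta(\tau X_I)\,\zeta(\tau X_J)\sum_{k\geq1}\frac{\zeta(\tau kX)}{\zeta(\tau X)}\,y^k .
\end{eqnarray*}
The remaining factor is $\tau^2U_IU_J/(X_IX_J\zeta(\tau X_I)\zeta(\tau X_J))$. So the last line of (\ref{eq-rec}) for $\G$ equals
\begin{equation}\label{eq-bond}
-\frac{\tau^2}{\eps\,\zeta(\tau X)}\sum_{(I,J):\,A_I>0}\frac{A_I}{X_IX_J}\,\zeta(\tau A_IX)\,U_IU_J .
\end{equation}
The term (\ref{eq-loop}) cancels the derivative of $1/S(\tau X)$ on the left-hand side of (\ref{eq-rec}). We insert (\ref{eq-bond}) in what is left and multiply by $\eps X\zeta(\tau X)/\tau^2$. The result is exactly (\ref{eq-U2}). Hence $\G$ satisfies (\ref{eq-rec}).

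We now prove by induction on $d$ that $\F$ and $\G$ have the same coefficient of $s^d$, for all arguments. For a given $d$ it is enough to treat $\ell=0$. Indeed, letting $\ell$ of the weights tend to zero produces $\F(a,x\,|\,b)$ on one side, by definition, and $\G(a,x\,|\,b)$ on the other, by (\ref{eq-U3}).

For $d=0$, equation (\ref{eq-U1}) at $\tau=0$ shows that the coefficients of $U$ in $\eps$ satisfy (\ref{eq-LX}), with the same initial value. So they are the $W_g=X^2F_g$, as required. For $d\geq1$, the coefficient of $s^d$ on the left of (\ref{eq-rec}) is $2d$ times the coefficient under consideration. On the right, only coefficients of lower order occur. The induction hypothesis concludes.
\end{proof}

\section{Exact law of the intrinsic mean and variance and examples}\label{sec-law}

We return to the statistics (\ref{eq-def}), with $n\geq2$. They do not change when the weights are rescaled, so we may take $X=1$. For integers $q,d\geq0$ and for $a\in\Z^n$ with sum $p$, define
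$$
L_{q,d}(a)=(-4\pi^2)^d\int_{\Mb_{q+d,n+1}}\frac{P^d_{q+d}(a,-p)}{\prod_{j=1}^n(1-x_j\psi_j)},
\qquad
K_q(a)=\left\{\begin{array}{ll}
(-1)^{p-1}\sum_{d\geq0}L_{q,d}(a)&\mbox{if }p\neq0,\\[2mm]
\frac12\lim_{d\to\infty}L_{q,d}(a)&\mbox{if }p=0.
\end{array}\right.
$$
These numbers depend on the weights but not on the distribution of the data.

\begin{theorem}\label{thm-law}${ }$\\
$(i)$ The series defining $K_q(a)$ converges absolutely, and the limit exists. Let $\theta_1,\ldots,\theta_n$ be independent with square integrable densities, and let $\varphi_{j,a}=E[e^{ia\theta_j}]$. For all integers $p$ and $q\geq0$,
$$
E\Big[e^{ip\hmu}\Big(\frac{\pi^2}3-\hsig^2\Big)^q\Big]=q!\,(8\pi^2)^q\sum_{a_1+\cdots+a_n=p}K_q(a)\,\varphi_{1,a_1}\cdots\varphi_{n,a_n},
$$
and this series converges absolutely.\\
$(ii)$ Let the weights be equal, let the $\theta_j$ be i.i.d.\ with a continuous density $f$, and let $z\in\mathbb C$. Define functions $u_k(\lambda,m)$ on $[0,\infty)\times\Sc$ by $u_1(\lambda,m)=f(m)$ and, for $k\geq2$, by $u_k(0,m)=0$ and
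\begin{equation}\label{eq-evol}
\partial_\lambda u_k(\lambda,m)=\frac k2\sum_{l=1}^{k-1}e^{-z\lambda^2kl(k-l)/4}\ u_l\Big(\lambda,m+\frac{\lambda(k-l)}2\Big)\,u_{k-l}\Big(\lambda,m-\frac{\lambda l}2\Big).
\end{equation}
Then, for every Borel set $D\subset\Sc$,
$$E\big[e^{-zn\hsig^2}\mathbf 1_D(\hmu)\big]=n!\int_Du_n(2\pi/n,m)\,dm .$$
\end{theorem}

Since $\hsig^2$ is bounded, each of the two parts determines the joint law. For $q=0$, part $(i)$ gives the Fourier coefficients of the law of $\hmu$ in terms of double ramification cycles alone. If $f$ is a trigonometric polynomial of degree $k$, the sum over $a$ is finite, and the density of $\hmu$ is a trigonometric polynomial of degree at most $nk$.

Part $(ii)$ is the form suited to computation. With $z=0$, it yields the density of $\hmu$ by $n-1$ successive integrations in $\lambda$ of functions of only two variables. A single solution of (\ref{eq-evol}) serves for all sample sizes.

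\begin{proof}
$(i)$ Let $U_q(\tau)=\int Q^qe^{\tau a\cdot r}\,d\nu_x/q!$, which is an even entire function. Theorem~\ref{thm-pixton} with $X=1$ and $b=-p$ gives
\begin{equation}\label{eq-L}
\sum_{d\geq0}L_{q,d}(a)\,y^d=\frac{S(p\tau)}{S(\tau)}\,U_q(\tau),\qquad\tau^2=-4\pi^2y .
\end{equation}
If $p\neq0$, then $S(p\tau)/S(\tau)$ is entire and equals $(-1)^{p-1}$ at $\tau=2\pi i$. So (\ref{eq-L}) converges for all $y$, and $y=1$ gives $K_q(a)=U_q(2\pi i)$.

If $p=0$, we use $S(\tau)=(1-y)\prod_{l\geq2}(1-y/l^2)$ and $\prod_{l\geq2}(1-l^{-2})=1/2$. The product of (\ref{eq-L}) and $1-y$ is holomorphic for $|y|<4$, with value $2U_q(2\pi i)$ at $y=1$. The partial sums of its Taylor series at $y=1$ are the $L_{q,d}(a)$. Again $K_q(a)=U_q(2\pi i)$.

By Proposition~\ref{prop-cell}, $\pi^2/3-\hsig^2=8\pi^2Q(r)$. For a uniform sample, $\hmu$ is uniform and independent of $r$, whose law is $\nu_x$. Since $\theta_j=\hmu+2\pi r_j$, the Fourier coefficient of index $a$ of the bounded function $e^{ip\hmu}Q^q/q!$ on $(\Sc)^n$ is $U_q(-2\pi i)=K_q(a)$ if $\sum_ja_j=p$, and $0$ otherwise. Parseval's formula gives the identity, and the Cauchy--Schwarz inequality gives the absolute convergence.

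$(ii)$ Let $\nu_k$ be the measure $\nu_x$ for $x=(1,\ldots,1)\in\R^k$, and set
$$
\tilde u_k(\lambda,m)=\frac{\lambda^{k-1}}{k!}\int h(\lambda r)\,d\nu_k(r),\qquad h(r)=e^{-z|r|^2}\prod_{j=1}^kf(m+r_j).
$$
Then $\tilde u_1=f$, and $\tilde u_k(0,\cdot)=0$ for $k\geq2$. If $f$ is $C^1$, then
$$\partial_\lambda\tilde u_k=\frac{\lambda^{k-2}}{k!}\int{\rm div}\big(h(\lambda r)\,r\big)\,d\nu_k(r).$$
Lemma~\ref{lem-stokes} and (\ref{eq-c}) turn this into (\ref{eq-evol}), because there are $\binom kl$ partitions with $|I|=l$. The integrated form of (\ref{eq-evol}) passes to uniform limits, so the equation holds for continuous $f$. Hence $\tilde u_k=u_k$. Proposition~\ref{prop-cell} with $X=n$ gives the result.
\end{proof}

\paragraph{Two observations}
For $x=(1/2,1/2)$ we have $r=(v,-v)$ with $v$ uniform on $[-1/4,1/4]$. Therefore
$$K_0(a_1,a_2)=\frac{\sin(\pi(a_1-a_2)/2)}{\pi(a_1-a_2)/2},$$
with the value $1$ when $a_1=a_2$. For the cardioid density $(1+2\rho\cos\theta)/2\pi$, the intrinsic mean of two observations has the density $\big(1+\frac{8\rho}\pi\cos m+2\rho^2\cos2m\big)/2\pi$.

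\paragraph{A check in intermediate degree}
Take $g=2$, $d=1$, $x=(1,1)$ and charges $(a,-a)$. Definition (\ref{eq-P}) gives
$$P^1_2(a,-a)=\frac{a^2}2(\psi_1+\psi_2-\delta)-\frac1{24}\,\xi_*1 .$$
Here $\delta$ is the divisor of curves with two components of genus one, each carrying one marked point, and $\xi:\Mb_{1,4}\to\Mb_{2,2}$ is the gluing map. The integrals of $\psi_1^5$, $\psi_1^4\psi_2$ and $\psi_1^3\psi_2^2$ over $\Mb_{2,2}$ are $1/1152$, $1/384$ and $29/5760$. Those of $\psi_1^2$ and $\psi_1\psi_2$ over $\Mb_{1,2}$ are $1/24$. These values give $F^1_2=11a^2/720-1/48$. The coefficient of $\eps\tau^2$ on the right of (\ref{eq-main}) is indeed
$$
\frac12\int_{-1/2}^{1/2}\Big(\frac13-v^2\Big)\Big(2a^2v^2-\frac16\Big)\,dv=\frac{11a^2}{720}-\frac1{48}.
$$

\section{Maximum Likelihood Estimation in finite samples}\label{sec-mle}

\subsection{Setting and notation}

Let $\theta_1,\ldots,\theta_n$, with $n\geq2$, be i.i.d.\ with distribution $gN(\mu^\star,\gamma^\star)$, where $\gamma^\star>0$. We take $x_j=1/n$. Two results of \cite{CL12} are needed. First, the trigonometric moments are $\varphi_a=e^{ia\mu^\star}\rho_a(\gamma^\star)$, where
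$$
\rho_a(\gamma)=e^{-a^2/(2\gamma)}\ \frac{{\rm Re}\ {\rm erf}\big(\pi\sqrt{\gamma/2}-ia/\sqrt{2\gamma}\big)}{{\rm erf}\big(\pi\sqrt{\gamma/2}\big)} .
$$
Second, the maximum likelihood estimates are $\hmu$ and $\widehat\gamma=V^{-1}(\hsig^2)$. Here $V(\gamma)$ is the intrinsic variance of $gN(\mu,\gamma)$, and $V$ is a decreasing bijection from $(0,\infty)$ onto $(0,\pi^2/3)$. The estimate $\widehat\gamma$ exists almost surely, since $\hsig^2$ is almost surely positive and is the minimum of a nonconstant continuous function with average $\pi^2/3$.

\subsection{Exact law of the estimates}

\begin{theorem}\label{thm-mle}${ }$\\
$(i)$ The law of $(\hmu,\widehat\gamma)$ is determined by the identities, for all integers $p$ and $q\geq0$,
$$
E\Big[e^{ip(\hmu-\mu^\star)}\Big(\frac{\pi^2}3-V(\widehat\gamma)\Big)^q\Big]=q!\,(8\pi^2)^q\sum_{a_1+\cdots+a_n=p}K_q(a)\,\rho_{a_1}(\gamma^\star)\cdots\rho_{a_n}(\gamma^\star).
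$$
$(ii)$ The estimates $\hmu$ and $\widehat\gamma$ are not independent. More generally, for an i.i.d.\ sample of size $n\geq2$ from a positive continuous density $f$, the statistics $\hmu$ and $\hsig^2$ are independent if and only if $f$ is uniform.
\end{theorem}

Part $(i)$ holds for every sample size and every concentration. This includes the small values of $n$ and $\gamma^\star$ for which the simulations of \cite{CL12} show large errors in location. For instance, the Fourier series of $d_G(0,\cdot)^2$ gives the exact geodesic risk
$$
E\big[d_G(\hmu,\mu^\star)^2\big]=\frac{\pi^2}3+4\sum_{p\geq1}\frac{(-1)^p}{p^2}\sum_{a_1+\cdots+a_n=p}K_0(a)\,\rho_{a_1}(\gamma^\star)\cdots\rho_{a_n}(\gamma^\star).
$$
The likelihood ratio test of uniformity against the $gN$ family, which is the intrinsic counterpart of the Rayleigh test, rejects for small values of $\hsig^2$. Its exact level and power are determined by the case $p=0$ of Theorem~\ref{thm-law}.

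Part $(ii)$ shows that the asymptotic independence found in \cite{CL12} is never exact, in contrast with the Gaussian model on the line. The extrinsic analogue of this characterization is due to Kent, Mardia and Rao \cite{KMR79}.

\begin{proof}
$(i)$ This is Theorem~\ref{thm-law}$(i)$ with $\varphi_{j,a}=e^{ia\mu^\star}\rho_a(\gamma^\star)$ and $\hsig^2=V(\widehat\gamma)$.

$(ii)$ If $f$ is uniform, independence follows from Proposition~\ref{prop-cell}. Conversely, assume independence. For $t>0$ let $M_t(m)$ be the average of $\prod_jf(m+2\pi r_j)$ over the sphere $\{r\in H(x):|r|=t\}$. For small $t$ this sphere lies in $Z(x)$, and the joint density of $(\hmu,|r|)$ at $(m,t)$ is a constant multiple of $t^{n-2}M_t(m)$. By independence and continuity, the functions $M_t$ are proportional to each other for small $t$. Since $M_t\to f^n$ as $t\to0$, we get $M_t=c(t)f^n$ for some numbers $c(t)$.

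Evaluating at a minimum of $f$ gives $c(t)\geq1$. At a maximum $m_0$ of $f$ we therefore have $M_t(m_0)\geq(\max f)^n$. This forces $f(m_0+2\pi r_1)=\max f$ for all small $r\in H(x)$, and $r_1$ ranges over a neighbourhood of $0$. The set of maxima of $f$ is thus open and closed, so $f$ is constant. The first assertion follows, because the $gN$ density is positive, continuous and nonconstant.
\end{proof}

\end{document}
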